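# Facet-defining cuts read from one simplex tableau

Claude

*Autonomous unpublished manuscript*

**Abstract** Louveaux, Poirrier and Salvagnin proved that the simplex method, applied to the cut-generating linear program with the Balas–Perregaard normalization, returns a facet-defining inequality for a polyhedron $P$ of any dimension. Their theorem assumes that the point to be separated lies in the affine hull of $P$, and that no nonbasic free variable can enter the final basis at a finite value. We give a proof of a few lines under the same assumptions. It compares coefficients in one identity read from the tableau, and needs no polarity, no auxiliary cone and no induction. It also shows that the basis need not be optimal.

**Mathematics Subject Classification** 90C11 (Mixed integer programming), 90C05 (Linear programming)

## 1 Overview

A general way to compute cutting planes is to optimize over the coefficients of the valid inequalities for a polyhedron $P$. These coefficients form a cone, which has to be truncated by a normalization. Depending on the truncation, the resulting cut may or may not define a facet. Louveaux, Poirrier and Salvagnin [8, Theorem 1] showed that it does for the normalization of Balas and Perregaard [3], even if $P$ is not full-dimensional. They require that the point to be separated lie in $\operatorname{aff}(P)$, and that the simplex method stop at a basis that no free variable can enter at a finite value.

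In this paper, we give a direct proof of that theorem. The tableau writes every point of $P$ as an affine combination of points on the face defined by the cut, plus a multiple of the normalization vector. The face therefore misses at most one dimension of $P$.

We first review the earlier arguments.

Louveaux et al. [8] replace $P$ by a cone $C$, and rely on the correspondence between the facets of a cone and the extreme rays of its polar (their Propositions 1 and 2). They interpret the nonbasic free variables as coordinate lines added to $C$. One lemma turns a vertex of the normalized problem into an extreme ray, which gives a facet of the enlarged cone. Two more lemmas return to $C$ by removing the lines one at a time. We use none of these steps.

Balas [1] and Cornuéjols and Lemaréchal [7] obtain facet-defining cuts from extreme points of the reverse polar. Lower-dimensional polyhedra require care in that approach too: Brandenberg and Stursberg [4] point out a minor error in [7, Theorem 6.2] in that case.

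Buchheim et al. [5] compute a facet of a projected polytope by solving a single linear program. Conforti and Wolsey [6] show that one linear program almost surely yields a facet or an improper face. Serra [10] studies a formulation for disjunctive cuts in which the objective and the normalization are exchanged.

Balas and Kazachkov [2, Theorem 1 and Sect. 2.4] give the argument closest to ours. They work, for ease of exposition, in full dimension, and fix the right-hand side of the cut. All free variables are then basic, and the nonbasic slacks single out $n$ independent points and rays on the cut. This is the classical count of tight generators. The idea of certifying a facet by the nonbasic points and rays is thus not new, and we borrow those terms from [2]. We differ in using what these generators *span*. Their number and their independence play no role, so nonbasic free variables, implicit equations and lines in $P$ need no separate treatment.

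Section 2 sets up the linear program and its tableaux. Section 3 contains the theorem and its proof. Section 4, which the proof does not depend on, discusses the hypotheses.

## 2 Tableaux for general polyhedra

Let $P\subseteq\mathbb R^n$ be a nonempty polyhedron, given as in [8] by finite sets $\mathcal V$, $\mathcal R$ and $\mathcal L$:

$$P=\operatorname{conv}(\mathcal V)+\operatorname{cone}(\mathcal R)+\operatorname{lin}(\mathcal L). \tag{1}$$

The description may be redundant. A valid inequality is *facet-defining* for $P$ if the points of $P$ at which it is tight form a nonempty set of dimension $\dim(P)-1$.

Let $x^*$ be the point to be separated, choose any $\tilde x\in P$, and set $d:=\tilde x-x^*$. The cut-generating problem, numbered (10) in [8], is

$$\begin{array}{rll}
\min & \boldsymbol\alpha^Tx^*-\boldsymbol\alpha_0\\
\text{s.t.} & \boldsymbol\alpha^Tv\ge\boldsymbol\alpha_0 & \text{for all } v\in\mathcal V\\
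& \boldsymbol\alpha^Tr\ge 0 & \text{for all } r\in\mathcal R\\
& \boldsymbol\alpha^Tr= 0 & \text{for all } r\in\mathcal L\\
& \boldsymbol\alpha^Td=1,
\end{array} \tag{2}$$

where the variables, shown in bold, are free. By (1), every feasible solution gives a valid inequality $\alpha^Tx\ge\alpha_0$ for $P$.

We adopt the two conventions on the simplex method that are stated in [8] after the proof of Theorem 1. The first is that every constraint has a logical variable, or *slack*:

$$s_v=\alpha^Tv-\alpha_0\quad(v\in\mathcal V),\qquad t_r=\alpha^Tr\quad(r\in\mathcal R\cup\mathcal L),\qquad u=\alpha^Td-1. \tag{3}$$

The slacks of inequalities are nonnegative, and those of equations are fixed to zero. A tableau is the system (3) solved for the basic variables. Each of its rows therefore becomes an identity in $(\alpha,\alpha_0)\in\mathbb R^{n+1}$ when the slacks are replaced by their definitions. In the basic solution, the nonbasic slacks are zero. Nonbasic free variables may be held at any value.

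The second convention is that the method ends at a basis of the following kind.

**Definition 1** A feasible basis of (2) is *saturated* if no nonbasic free variable can enter it at a finite value, i.e. if the ratio test for each such variable gives an infinite step in both directions.

The proof in [8] explicitly requires this property, and we will see in Sect. 4 that the theorem is false without it. We use it in the following form.

**Proposition 1** *In the tableau of a saturated basis, every slack is an affine function of the nonbasic slacks alone.*

*Proof* Otherwise, some nonbasic free variable has a nonzero coefficient in the row of a basic slack. Move that variable in the direction that decreases the slack. Since the slack is bounded below by zero, the ratio test gives a finite step, a contradiction. □

## 3 Facets from one tableau

**Theorem 1** *Let $P$ be a polyhedron in $\mathbb R^n$, $\tilde x\in P$ and $x^*\in\operatorname{aff}(P)$. If $(\bar\alpha,\bar\alpha_0)$ is the basic solution of a saturated basis of* (2)*, then $\bar\alpha^Tx\ge\bar\alpha_0$ is facet-defining for $P$.*

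Theorem 1 of [8] is the case in which the basis is optimal and the inequality separates $x^*\notin P$.

*Proof* Let $F:=\{x\in P:\bar\alpha^Tx=\bar\alpha_0\}$. Let $\mathcal V_N\subseteq\mathcal V$ and $\mathcal R_N\subseteq\mathcal R\cup\mathcal L$ be the points and rays whose slacks are nonbasic. These slacks vanish at $(\bar\alpha,\bar\alpha_0)$, so $v\in F$ and $v+r\in F$ for all $v\in\mathcal V_N$ and $r\in\mathcal R_N$.

Fix $x\in P$. By (1), the function $\alpha^Tx-\alpha_0$ is a linear combination of slacks. By Proposition 1, there are thus real numbers $\lambda_v$, $\rho_r$, $\mu$ and $c$ such that

$$\alpha^Tx-\alpha_0=\sum_{v\in\mathcal V_N}\lambda_v(\alpha^Tv-\alpha_0)+\sum_{r\in\mathcal R_N}\rho_r\,\alpha^Tr+\mu(\alpha^Td-1)+c$$

for all $(\alpha,\alpha_0)\in\mathbb R^{n+1}$. Comparing the coefficients of $\alpha_0$ and of $\alpha$ gives

$$\sum_{v\in\mathcal V_N}\lambda_v=1\qquad\text{and}\qquad x-\mu d=\sum_{v\in\mathcal V_N}\lambda_v v+\sum_{r\in\mathcal R_N}\rho_r r .$$

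By the first equation, $\mathcal V_N$ contains a point $v^0$, so $F\neq\emptyset$. Writing each $r$ as $(v^0+r)-v^0$ in the second shows that $x-\mu d$ is an affine combination of points of $F$. Hence

$$P\subseteq\operatorname{aff}(F)+\operatorname{lin}(d), \tag{4}$$

and $\dim(F)\ge\dim(P)-1$.

Finally, $\tilde x$ and $x^*$ both lie in $\operatorname{aff}(P)$. They do not both lie in $\operatorname{aff}(F)$, because $\bar\alpha^T(\tilde x-x^*)=1$. Hence $\dim(F)<\dim(P)$. □

## 4 The role of the hypotheses

We start by showing that saturation cannot be dropped, even for an optimal basis and a full-dimensional polytope. Let $P$ be the triangle with vertices $(0,0)$, $(1,1)$ and $(1,-1)$, and call the corresponding slacks $s_1$, $s_2$ and $s_3$. Take $\tilde x=(\tfrac12,0)$ and $x^*=(-\tfrac12,0)$. With $s_1$, $u$ and $\alpha_2$ nonbasic at zero, the tableau is

$$\alpha_0=-s_1,\qquad \alpha_1=1+u,\qquad s_2=1+s_1+u+\alpha_2,\qquad s_3=1+s_1+u-\alpha_2 .$$

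The objective equals $-\tfrac12+s_1-\tfrac12u$, and $u$ is fixed to zero, so the basis is optimal. Its cut $x_1\ge0$ separates $x^*$, but is tight only at a vertex of $P$. The basis is not saturated, since $\alpha_2$ can enter at $1$ or at $-1$. These two pivots give the facet-defining cuts $x_1\pm x_2\ge0$.

As remarked in [8], saturation can be enforced by post-processing. The cost is easy to bound.

**Proposition 2** *From any optimal basis of* (2)*, a saturated optimal basis is reached in at most $n+1$ pivots.*

*Proof* As long as some nonbasic free variable can enter at a finite value, let it enter. Its reduced cost is zero by optimality, so the pivot leaves the objective row unchanged. The leaving variable is a slack, because free variables never limit the step. Each pivot thus increases the number of basic free variables, which is at most $n+1$. □

We turn to the hypothesis $x^*\in\operatorname{aff}(P)$. It was not used in deriving (4), which also settles the opposite case.

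**Corollary 1** *If $x^*\notin\operatorname{aff}(P)$ and $(\bar\alpha,\bar\alpha_0)$ is the basic solution of a saturated basis of* (2)*, then $\bar\alpha^Tx=\bar\alpha_0$ for all $x\in P$, and $\bar\alpha^Tx^*=\bar\alpha_0-1$.*

*Proof* Let $x\in P$. By (4), $x-\mu d\in\operatorname{aff}(F)\subseteq\operatorname{aff}(P)$ for some $\mu$. Since $d$ is not parallel to $\operatorname{aff}(P)$, we have $\mu=0$, and so $\bar\alpha^Tx=\bar\alpha_0$. Taking $x=\tilde x$ and using $\bar\alpha^Td=1$ gives the second claim. □

Note finally that the argument is not tied to one implementation of the simplex method. Suppose that $(\bar\alpha,\bar\alpha_0)$ is any point on a minimal face of the feasible region of (2), for instance a vertex. A minimal face of a polyhedron is the affine space obtained by setting some of its constraints to equality and discarding the others [9, Theorem 8.4]. Every slack is bounded below on that space, hence constant on it, and is therefore an affine function of the slacks of those constraints. The proof of Theorem 1 then applies with these slacks in place of the nonbasic ones.

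## 5 Summary

We proved the facet theorem of Louveaux, Poirrier and Salvagnin under its original hypotheses, using only the definitions of a tableau and of a facet. At a saturated basis, the nonbasic slacks determine all the others. Comparing coefficients then shows that $P$ lies within one direction of the affine hull of the face defined by the cut. That face is a facet if $x^*\in\operatorname{aff}(P)$, and is $P$ itself otherwise.
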